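# Limits of Gossip as a Bootstrap for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $U2$-gossip algorithm leaves a different estimate of a U-statistic at each of $n$ nodes. We determine how accurately a nonnegative quadratic form in these estimates can recover the sampling variance of the statistic. This covers every bootstrap whose replicates are linear in the estimates. For the continuous-time algorithm and bounded kernels, the minimax mean absolute error is found up to universal constants on every network, under a weak mixing condition on the running time. Under this condition the error is never smaller than a constant times $n^{-1/3}$. The ring attains this order, while on regular expanders the error does not tend to zero.

**Keywords:** Gossip algorithm, U-statistics, Bootstrap, Lower bound, Radial isotropy.

## 1. INTRODUCTION

A *bootstrap* imitates the sampling error of a statistic by reweighting a fixed sample at random. For U-statistics, see Bickel and Freedman (1981), and Chen and Peng (2021) for data stored in blocks. A gossip algorithm also reweights the sample, with weights dictated by a communication network. Pelckmans and Suykens (2009), who introduced $U2$-gossip, suggested that this resemblance might connect the randomness of their algorithm to that of the data. The refined convergence bounds of Colin et al. (2015, 2026) still treat the sample as fixed, and we know of no earlier work on the suggestion. This paper shows how far it can be taken with linear replicates.

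A *model* consists of a law $P$ and a symmetric kernel $h$ with $|h|\le1$ and $h(z,z)=0$. Node $a$ holds $Z_a$, where $Z_1,\dots,Z_n$ are independent with law $P$. Put

$$U=\mathbb E\,h(Z_1,Z_2),\qquad U_n=\binom n2^{-1}\sum_{a<b}h(Z_a,Z_b). \tag{1}$$

With $f(z)=\mathbb E\,h(z,Z_1)-U$, the decomposition of Hoeffding (1948) reads

$$h(z,z')=U+f(z)+f(z')+g(z,z'), \tag{2}$$

where $g$ has mean zero in each argument. The limit law of $\sqrt n(U_n-U)$ is $\mathcal N(0,\sigma^2)$, with $\sigma^2=4\,\mathbb Ef(Z_1)^2$.

Let $\hat U\in\mathbb R^n$ collect the estimates of the nodes at time $t$. A *linear bootstrap* has replicates $\xi^T\hat U$, where $\xi$ is an independent random vector whose law may depend on the network and on $t$. Three examples are:

- *Node replicates:* the rescaled deviation of a random node from the network mean.
- *Smoothed replicates:* the same quantity after reweighting the nodes or averaging them locally.
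- *Gaussian multipliers:* $\xi\sim\mathcal N(0,Q)$, which gives the bootstrap law $\mathcal N(0,\hat U^TQ\hat U)$.

The bootstrap variance is always $\hat U^TQ\hat U$ with $Q=\operatorname{Cov}(\xi)$, and every positive semidefinite $Q$ occurs. We therefore study

$$\mathcal E(t)=\inf_{Q\succeq0}\ \sup_{(h,P)}\ \mathbb E\left|\hat U^TQ\hat U-\sigma^2\right|. \tag{3}$$

The expectation is over both the sample and the algorithm. If $\mathcal E(t)\to0$, Gaussian multipliers give a consistent bootstrap.

We work in continuous time and, for the lower bound, assume the mixing condition (7). On connected, unweighted, undirected graphs with $n\ge20$, this condition holds after a universal constant time. Theorems 1 and 2 determine $\mathcal E(t)$ up to universal constants and show that $\mathcal E(t)\ge cn^{-1/3}$ on every network. In comparison, the full sample yields error $O(n^{-1/2})$, since $\sigma^2$ is the mean of a bounded kernel of order four.

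The exponent $1/3$ is familiar from block resampling (Carlstein, 1986; Künsch, 1989). The point here is that no topology, edge weighting or linear smoothing improves on it. The main step is an eigenvalue inequality valid for all networks (Lemma 4).

Throughout, $c,C>0$ are universal constants that may change from line to line, and $\asymp$ means equality up to constant factors. We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbol $\circ$ is the entrywise product and $\preceq$ the semidefinite order. For a random element of a Hilbert space, $\operatorname{Var}F=\mathbb E|F-\mathbb EF|^2$.

Section 2 fixes the time model. Section 3 proves the two bounds and evaluates them on examples. Section 4 states what remains open.

## 2. ASYNCHRONOUS TIME MODEL

We use the Poisson clocks of Boyd et al. (2006). Node $u$ wakes at rate one and calls $v$ with probability $p_{uv}$, proportional to the weight of the edge from $u$ to $v$. Thus $u$ and $v$ are in contact at rate $w_{uv}=p_{uv}+p_{vu}$. Define the Laplacian $L$ by $\psi^TL\psi=\sum_{u<v}w_{uv}(\psi_u-\psi_v)^2$. Its eigenvalues are $0=\gamma_1\le\dots\le\gamma_n$, and we put $W_s=e^{-sL}$.

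In $U2$-gossip each node has two traveling registers, both initialized with its own sample. The first registers form one *layer* and the second registers another. The layers have independent clocks, and a contact swaps two registers of its layer. Let $X^a_s$ and $Y^a_s$ be the positions of $Z_a$ in the two layers. Each is a Markov chain with transition matrices $W_s$, started at $a$. Node $v$ averages the kernel of its two registers:

$$\hat U_v=\frac1t\int_0^t\sum_{a,b}1\{X_s^a=Y_s^b=v\}\,h(Z_a,Z_b)\,ds. \tag{4}$$

Pelckmans and Suykens average over iterations, whereas (4) averages over elapsed time and needs no global counter. Their factor $n/(n-1)$ can be absorbed into $Q$.

The network enters through the positive definite matrices

$$R_1=\frac1t\int_0^\infty e^{-s/t}W_s\,ds=(I+tL)^{-1},\qquad R_2=\frac1t\int_0^\infty e^{-s/t}\,W_s\circ W_s\,ds. \tag{5}$$

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $R_1^{-1/2}R_2R_1^{-1/2}$, and define

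$$\varepsilon_t=\min_{1\le j\le n}\left(\mu_j+j^{-1/2}\right). \tag{6}$$

Testing with the constant vector gives $\mu_1\le1$, so $\varepsilon_t\le2$.

The lower bound requires that the samples have had time to leave their initial nodes:

$$W_{t/5}(v,v)\le\tfrac1{10}\quad\text{for all }v. \tag{7}$$

On a connected network with $n>10$ this holds for all large $t$. On unweighted graphs a constant time suffices.

**Proposition 1. (Return probabilities).** On a connected, unweighted, undirected graph, for every integer $1\le k\le n$,

$$W_s(v,v)\le\frac1k+\frac{k+1}{\sqrt s}. \tag{8}$$

In particular, (7) holds when $n\ge20$ and $t\ge t_0:=10^6$.

*Proof:* The probability vector $\psi=W_s(v,\cdot)$ satisfies $\psi^TL\psi\le\sup_{\gamma\ge0}\gamma e^{-2s\gamma}\le1/s$. Grow a tree from $v$, one node at a time, until it has $k$ nodes or contains a node of degree at least $k$.

In the first case, some node $u$ of the tree has $\psi_u\le1/k$. In the second case, let $u$ be the node of large degree. The mean of $\psi$ over its neighbors is at most $1/k$, so Cauchy–Schwarz gives $\psi_u\le1/k+s^{-1/2}$.

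In both cases the tree path from $v$ to $u$ has fewer than $k$ edges, each of rate at least $1/k$. Hence $|\psi_v-\psi_u|\le k/\sqrt s$. For the last claim take $k=20$. □

## 3. GOSSIP AS A BOOTSTRAP FOR U-STATISTICS

### 3.1 The resampling weights

Let $B$ be a $j\times n$ matrix with columns $B_v$. Define the following vectors in $\mathbb R^j$:

$$N_{ab}=\frac1t\int_0^tB_{X_s^a}\,1\{X_s^a=Y_s^b\}\,ds,\qquad S_a=\sum_bN_{ab},\qquad S'_b=\sum_aN_{ab},$$

$$T_a=S_a+S_a'-2N_{aa},\qquad \Delta=\sum_{a\ne b}N_{ab}=\sum_vB_v-\sum_aN_{aa}.$$

The vector $S_a=t^{-1}\int_0^tB_{X^a_s}\,ds$ depends only on $X^a$, and $T_a$ depends only on $(X^a,Y^a)$. Write $S,S',T$ for the matrices with these columns. By (2),

$$B\hat U=\sum_aT_af(Z_a)+\sum_{a\ne b}N_{ab}\,g(Z_a,Z_b)+U\Delta. \tag{9}$$

The first term carries the information about $\sigma^2$. The other two contaminate it.

**Proposition 2. (Second moments).** Put $K_m=2t^{-2}\int_0^t(t-s)W_s^{\circ m}\,ds$ for $m=1,2$. Then $R_m\preceq K_m\preceq2R_m$, and

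$$\mathbb E\,SS^T=BK_1B^T,\qquad \mathbb E\sum_{a,b}N_{ab}N_{ab}^T=BK_2B^T. \tag{10}$$

*Proof:* Since $W_s$ is symmetric and stochastic,

$$\sum_a\mathbb P(X_r^a=u,\ X_s^a=v)=W_{|r-s|}(u,v). \tag{11}$$

Together with the independence of the layers, this gives (10).

By the Schur product theorem, $x^TW_s^{\circ m}x$ is nonnegative and nonincreasing in $s$. The density $2(t-s)_+/t^2$ is at most twice the exponential density with mean $t$, and its law is stochastically smaller. This gives the comparison. □

Every martingale in the filtration $(\mathcal F_s)$ of the clocks is a compensated sum of its jumps $\delta M_s$. For bounded scalar martingales it follows that

$$\mathbb E\,M_tM_t'=M_0M_0'+\mathbb E\sum_{s\le t}\delta M_s\,\delta M'_s. \tag{12}$$

We draw two consequences. The first is a variance analogue, for paths, of the permutation inequality of Carlen et al. (2006).

**Lemma 1. (Variance of a sum over samples).** Let $F_a$ be a bounded, Hilbert-valued function of the paths $(X^a,Y^a)$ on $[0,t]$. Then $\operatorname{Var}\sum_aF_a\le2\sum_a\operatorname{Var}F_a$.

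*Proof:* By the Markov property, $M^a_s=\mathbb E[F_a|\mathcal F_s]$ depends only on the past of $(X^a,Y^a)$, and it jumps only when one of these paths does. A contact moves two samples, so $|\sum_a\delta M_s^a|^2\le2\sum_a|\delta M_s^a|^2$. Apply (12) in each coordinate. □

The second consequence shows that the $g$-term in (9) cannot cancel through the symmetry of the kernel. It uses the fact that a transposition differs from the identity by rank one, as in Bacher (1994).

**Lemma 2. (No cancellation).** Under (7),

$$\mathbb E\sum_{a<b}|N_{ab}+N_{ba}|^2\ge\tfrac15\operatorname{tr}(BK_2B^T).$$

*Proof:* It suffices to treat a single row $B=x^T$. Then $N=(N_{ab})$ is a real matrix, and

$$\sum_{a<b}(N_{ab}+N_{ba})^2=\|N\|_F^2+\operatorname{tr}(N^2)-2\sum_aN_{aa}^2. \tag{13}$$

We first show that $\mathbb E\operatorname{tr}(N^2)\ge0$. The $(a,b)$ entry of $M_s=\mathbb E[N|\mathcal F_s]$ is the integral up to time $s$, plus a term $\Gamma_s(X^a_s,Y^b_s)$. Here $\Gamma_s$ is deterministic and continuous in $s$. A contact exchanges two rows or two columns of the second term. Thus $\delta M_s$ has rank at most one, and

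$$\operatorname{tr}\left((\delta M_s)^2\right)=(\operatorname{tr}\delta M_s)^2\ge0.$$

The matrix $M_0=t^{-1}\int_0^tW_s\operatorname{diag}(x)W_s\,ds$ is symmetric, so (12) proves the claim.

For the diagonal, put

$$\kappa(r)=\frac2{t^2}\int_0^r(r-s)\,x^T(W_s\circ W_s)x\,ds.$$

Then $\mathbb E\|N\|_F^2=\kappa(t)=x^TK_2x$, and $\kappa(r)\le(r/t)\kappa(t)$ for $r\le t$. Split the integral defining $N$ at $r=t/10$, so that $N=N'+N''$. By (11),

$$\mathbb E\|N'\|_F^2=\kappa(r)\le\kappa(t)/10,\qquad \mathbb E\|N''\|_F^2=\kappa(t-r)\le\kappa(t).$$

Let $\chi(u,v)=\mathbb E[(N''_{ab})^2\mid X^a_r=u,Y^b_r=v]$, which does not depend on $a,b$. The largest entry of $W_{2r}$ lies on its diagonal, so (7) gives

$$\mathbb E\sum_a(N''_{aa})^2=\sum_{u,v}W_{2r}(u,v)\chi(u,v)\le\frac1{10}\sum_{u,v}\chi(u,v)=\frac1{10}\mathbb E\|N''\|_F^2.$$

Hence $\mathbb E\sum_aN_{aa}^2\le\frac25\kappa(t)$. Substitute this into (13). □

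### 3.2 The lower bound

A good estimator needs many directions in which $R_2$ is small relative to $R_1$. We limit their number using the following theorem of Forster (2002).

**Lemma 3. (Radial isotropy).** Let $q_1,\dots,q_n\in\mathbb R^j$, with $j\le n$, and suppose that any $j$ of them are linearly independent. After a suitable invertible linear map is applied to all of them, the unit vectors $\hat q_v=q_v/|q_v|$ satisfy $\sum_v\hat q_v\hat q_v^T=(n/j)I_j$.

We apply it to a spectral embedding of the network. Radial projection of such embeddings was used for graph partitioning by Lee et al. (2014).

**Lemma 4. (Eigenvalue inequality).** For every network, every $t>0$ and every $j\le n$,

$$\mu_j\ge\frac{j}{32n}. \tag{14}$$

*Proof:* Put $H_1=I+tL$ and $H_2=I+t(L\otimes I+I\otimes L)$. Then $R_1=H_1^{-1}$, and $R_2$ is the principal submatrix of $H_2^{-1}$ indexed by the pairs $(v,v)$.

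Fix $\mu>\mu_j$. There is a $j$-dimensional subspace $\mathcal X$ whose nonzero vectors satisfy $x^TR_2x<\mu\,x^TR_1x$. Let $x\in\mathcal X$ and $\psi=R_1x$, and let $F$ be any function on pairs of nodes with $F(v,v)=\psi_v$. By Cauchy–Schwarz,

$$\psi^TH_1\psi=\sum_vx_vF(v,v)\le(x^TR_2x)^{1/2}(F^TH_2F)^{1/2}.$$

Since $x^TR_1x=\psi^TH_1\psi$, every such extension $F$ satisfies

$$\psi^TH_1\psi\le\mu\,F^TH_2F. \tag{15}$$

We now construct extensions of small energy. Choose a basis $\psi^1,\dots,\psi^j$ of $R_1\mathcal X$ and put $q_v=(\psi_v^1,\dots,\psi_v^j)$. The condition on $\mathcal X$ is open, so we may assume that any $j$ of the $q_v$ are independent. By Lemma 3 we may change the basis so that

$$\sum_v\langle e,\hat q_v\rangle^2=\frac nj|e|^2\quad\text{for all }e\in\mathbb R^j. \tag{16}$$

For $q\ne0$ define

$$\Phi(p,q)=\frac{\langle p,q\rangle}{D}\,(p+q),\qquad D=|p|^2+|q|^2.$$

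This map is symmetric, with $\Phi(q,q)=q$ and $\Phi(0,q)=0$. Its derivative in $p$ in the direction $e$ is

$$\frac{\langle e,q\rangle(p+q)}D+\frac{\langle p,q\rangle\,e}D-\frac{2\langle p,q\rangle\langle p,e\rangle(p+q)}{D^2}.$$

We have $|p+q|\le\sqrt{2D}$ and $|p||q|\le D/2$. The derivative therefore has norm at most

$$2|\langle e,\hat q\rangle|+2|e|\,|\langle\hat p,\hat q\rangle|,$$

where $\hat p=0$ if $p=0$. By (16), the map $p\mapsto(\Phi(p,q_v))_{v\le n}$ is Lipschitz with constant $4\sqrt{n/j}$.

Let $F_i(u,v)$ be the $i$th coordinate of $\Phi(q_u,q_v)$. It is a symmetric extension of $\psi^i$, and

$$\sum_iF_i^TH_2F_i\le\frac{16n}j\Big(\sum_u|q_u|^2+2t\sum_{u<u'}w_{uu'}|q_u-q_{u'}|^2\Big)\le\frac{32n}j\sum_i(\psi^i)^TH_1\psi^i.$$

Summing (15) over $i$ gives $1\le32\mu n/j$. Let $\mu\downarrow\mu_j$. □

**Theorem 1. (Lower bound).** On every network, and for every $t$ satisfying (7),

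$$\mathcal E(t)\ge c\,\varepsilon_t\ge\frac c2\,n^{-1/3}. \tag{17}$$

This remains true if the supremum in (3) is restricted to the two models in which $P$ is uniform on $[-1,1]$ and

$$h_0(z,z')=\frac{z+z'}3\,1\{z\ne z'\},\qquad h_1(z,z')=\frac{z+z'+zz'}3\,1\{z\ne z'\}.$$

*Proof:* Both models have $U=0$, $f(z)=z/3$ and $\sigma^2=4/27$. Almost everywhere, $g=0$ for $h_0$ and $g(z,z')=zz'/3$ for $h_1$.

Fix $Q=B^TB$, and let $r$ be the larger of its two mean absolute errors. As $\varepsilon_t\le2$, we may assume that $r$ is below a small universal constant. We derive three constraints on $Q$.

First, by (9), the means of $|B\hat U|^2$ in the two models differ by $\frac1{81}\mathbb E\sum_{a<b}|N_{ab}+N_{ba}|^2$. This difference is at most $2r$, so Lemma 2 gives

$$\operatorname{tr}(QK_2)\le Cr. \tag{18}$$

Second, the mean under $h_0$ is $\mathbb E\|T\|_F^2/27$. Hence $\mathbb E\|T\|_F^2\ge3$.

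Third, condition on the paths under $h_0$. Then $|B\hat U|^2$ is a quadratic form in $Z_1,\dots,Z_n$ with matrix $T^TT/9$. Since $\operatorname{Var}(Z_1^2)>0$, its variance is at least $c\|T^TT\|_F^2$. Its fourth central moment is at most $C\|T^TT\|_F^4$ (Whittle, 1960). By Hölder's inequality, its mean distance from its own mean, and hence from any constant, is at least $c\|T^TT\|_F$. Jensen's inequality now gives

$$\|\mathbb E\,TT^T\|_F\le Cr.$$

We translate the last two constraints into conditions on $Q$. By (10) and (18), $\mathbb E\|T-S-S'\|_F^2\le Cr$. The matrices $S$ and $S'$ are independent copies, so Proposition 2 gives

$$2BR_1B^T\preceq\mathbb E(S+S')(S+S')^T\preceq8BR_1B^T. \tag{19}$$

Put $G=R_1^{1/2}QR_1^{1/2}$ and $M=R_1^{-1/2}R_2R_1^{-1/2}$. The matrix $G$ has the same nonzero eigenvalues as $BR_1B^T$. Thus, for universal constants $c_1,C_1$,

$$\operatorname{tr}G\ge c_1,\qquad\|G\|_F\le C_1r,\qquad\operatorname{tr}(GM)\le C_1r. \tag{20}$$

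Let $k$ be the number of eigenvalues of $M$ that are at most $2C_1r/c_1$. Splitting the trace of $G$ between their eigenspace and its complement gives

$$c_1\le\sqrt k\,C_1r+c_1/2.$$

Thus $k\ge1$ and $\mu_k+k^{-1/2}\le4C_1r/c_1$. This proves the first inequality in (17).

The second follows from Lemma 4 and the arithmetic–geometric mean inequality:

$$\frac j{32n}+j^{-1/2}\ge3(128n)^{-1/3}\ge\tfrac12n^{-1/3}.$$

□

### 3.3 A matching estimator

Algorithm 1 uses only the least contaminated directions.

> **Algorithm 1** (variance estimation from $U2$-gossip)
>
> **Require:** $1\le j<n$ with $\mu:=\mu_{j+1}\le1/16$.
>
> (1) Choose a $j\times n$ matrix $B$ with $BR_1B^T=I_j$, $BR_2B^T\preceq\mu I_j$ and $\mathbb E\Delta=0$. Put $\nu=\mathbb E\|T\|_F^2$.
>
> (2) Run $U2$-gossip until time $t$.
>
> (3) Form the network sum $B\hat U=\sum_vB_v\hat U_v$, and return $\hat\sigma^2=4|B\hat U|^2/\nu$.

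Such a matrix exists. Indeed, $x^TR_2x\le\mu\,x^TR_1x$ on a subspace of dimension $j+1$, and $\mathbb E\Delta=0$ imposes the same single linear condition on each row. Both $B$ and $\nu$ depend only on the network and on $t$.

In this subsection we write $Q=B^TB$. The choice of $B$ implies

$$Q\preceq R_1^{-1},\qquad Q\preceq\mu R_2^{-1}. \tag{21}$$

Let $N_a$ be the $j\times n$ matrix with columns $N_{a1},\dots,N_{an}$. The next proof combines an exact identity with a standard stopping argument of John–Nirenberg type.

**Lemma 5. (Fourth moments).**

$$\sum_a\mathbb E|S_a|^4\le Cj,\qquad\sum_a\mathbb E\|N_a\|_F^4\le C\mu^2j.$$

*Proof:* We prove the second bound. The first follows by the same argument, omitting the second layer and replacing $R_2,\mu$ by $R_1,1$.

Fix $a$. Let $J[r,s]$ be $N_a$ with the integral restricted to $[r,s]$, keeping the factor $1/t$. Let $\tau$ be an independent exponential time with mean $t$, and put

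$$\ell_b(v)=\frac1t\int_0^\tau1\{X_s^a=Y_s^b=v\}\,ds.$$

From any initial configuration, (21) and the Markov property give

$$\mathbb E\|J[0,\tau]\|_F^2\le\mu\,\mathbb E\sum_b\ell_b^TR_2^{-1}\ell_b=\frac{2\mu}t\int_0^\infty e^{-r/t}\sum_{u,v}\mathbb P(X_r^a=u)\,R_2^{-1}(u,v)R_2(u,v)\,dr=2\mu.$$

For $s\le t$, the event $\tau>s$ has probability at least $1/e$. On this event $J[0,s]=J[0,\tau]-J[s,\tau]$, so $\mathbb E\|J[0,s]\|_F^2\le8e\mu$. With $\theta=10\sqrt\mu$ we obtain

$$\mathbb P(\|J[0,s]\|_F\ge\theta)\le1/4$$

for every $s\le t$ and every initial configuration.

Let $J^*=\max_{s\le t}\|J[0,s]\|_F$. The strong Markov property, applied when the norm first reaches $2\theta$, gives

$$\mathbb P(J^*\ge2\theta)\le\tfrac43\,\mathbb P(\|J[0,t]\|_F\ge\theta)\le\tfrac13.$$

This too holds from every configuration. Since $J$ is continuous, we can repeat the argument at the levels $2i\theta$ and obtain

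$$\mathbb P(J^*\ge2i\theta)\le\tfrac43\,3^{1-i}\,\theta^{-2}\,\mathbb E\|N_a\|_F^2,\qquad i\ge1.$$

Hence $\mathbb E\|N_a\|_F^4\le C\theta^2\,\mathbb E\|N_a\|_F^2$. Finally, $\sum_a\mathbb E\|N_a\|_F^2\le2\mu j$ by (10). □

The next lemma controls the interaction between the first two terms of (9).

**Lemma 6. (Operator norm).** The matrix $\Theta=\sum_aN_a^TN_a$ satisfies $\mathbb E\|\Theta\|_2\le C(1+\mu\sqrt j)$.

*Proof:* Let $\bar\Theta$ be the conditional mean of $\Theta$ given the second layer. Given that layer, $N_a$ depends only on $X^a$. Lemmas 1 and 5 therefore give $\mathbb E\|\Theta-\bar\Theta\|_F\le C\mu\sqrt j$.

By (11), the function $W_{|r-s|}(u,v)$ is a positive semidefinite kernel in $(r,u)$ and $(s,v)$. So there are deterministic vectors $\varphi(s,v)$ in a Hilbert space with

$$\langle\varphi(r,u),\varphi(s,v)\rangle=Q_{uv}W_{|r-s|}(u,v).$$

Again by (11), $\bar\Theta$ is the Gram matrix of the vectors $\xi_b=t^{-1}\int_0^t\varphi(s,Y_s^b)\,ds$. Its operator norm equals that of $\Xi=\sum_b\xi_b\otimes\xi_b$.

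Now $|\xi_b|^2$ is a conditional mean of $\sum_a|N_{ab}|^2$. Jensen's inequality and Lemma 5, with the layers exchanged, give $\sum_b\mathbb E|\xi_b|^4\le C\mu^2j$. By Lemma 1, $\mathbb E\|\Xi-\mathbb E\Xi\|_F\le C\mu\sqrt j$.

It remains to prove $\|\mathbb E\Xi\|_2\le9$, for which we need two inequalities. First, for any square integrable family $y_s\in\mathbb R^n$,

$$\frac1{t^2}\int_0^t\!\!\int_0^ty_r^TW_{|r-s|}y_s\,dr\,ds\le\frac3t\int_0^ty_s^TR_1y_s\,ds. \tag{22}$$

To see this, diagonalize $L$ and use

$$\frac1t\int_0^te^{-\gamma|r-s|}\,dr\le\min\Big(1,\frac2{t\gamma}\Big)\le\frac3{1+t\gamma}.$$

Second,

$$Q\circ R_1\preceq R_1^{-1}\circ R_1\preceq R_1^{-1}. \tag{23}$$

The left inequality follows from (21) and the Schur product theorem. The middle matrix has row sums one and off-diagonal entries $-tw_{uv}R_1(u,v)$. It thus equals $I+tL'$, where $L'$ is a Laplacian with weights between $0$ and $w_{uv}$. This gives the right inequality.

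Take a unit vector $\eta$ in the Hilbert space, and set

$$y_s(v)=\langle\varphi(s,v),\eta\rangle,\qquad \psi_s=R_1y_s,\qquad A=\frac1t\int_0^ty_s^TR_1y_s\,ds.$$

By (11) and (22), $\langle\eta,\mathbb E\Xi\,\eta\rangle\le3A$. Moreover, $A$ is the inner product of $\eta$ with $t^{-1}\int_0^t\sum_v\psi_s(v)\varphi(s,v)\,ds$. Therefore

$$A^2\le\frac1{t^2}\int_0^t\!\!\int_0^t\psi_r^T(Q\circ W_{|r-s|})\psi_s\,dr\,ds\le\frac3t\int_0^t\psi_s^T(Q\circ R_1)\psi_s\,ds\le3A.$$

The second step applies (22) to $x\circ\psi_s$ for each row $x^T$ of $B$, and the third uses (23). Hence $A\le3$. □

**Theorem 2. (Upper bound).** On every network, for every $t>0$ and every model, Algorithm 1 satisfies

$$\mathbb E|\hat\sigma^2-\sigma^2|\le C\left(\mu_{j+1}+j^{-1/2}\right). \tag{24}$$

Consequently $\mathcal E(t)\le C\varepsilon_t$ for all $t$, and $\mathcal E(t)\asymp\varepsilon_t$ under (7).

*Proof:* Abbreviate $f_a=f(Z_a)$, $g_{ab}=g(Z_a,Z_b)$ and $\|N\|^2=\sum_{a,b}|N_{ab}|^2$. Write (9) as $B\hat U=\Lambda+D$, with $\Lambda=\sum_aT_af_a$. We have $\mathbb E\|N\|^2\le2\mu j$. Together with (19) and $\mu\le1/16$, this gives $j/2\le\nu\le Cj$.

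*The linear term.* Proposition 2 gives $\mathbb E\,TT^T\preceq CI_j$, and Lemma 5 gives $\sum_a\mathbb E|T_a|^4\le Cj$. Applying Lemma 1 to $|T_a|^2$ and to $T_aT_a^T$ yields

$$\operatorname{Var}\|T\|_F^2\le Cj,\qquad\mathbb E\|TT^T\|_F^2\le Cj. \tag{25}$$

Given the paths, $|\Lambda|^2$ has mean $\sigma^2\|T\|_F^2/4$ and variance at most $C\|TT^T\|_F^2$. Hence

$$\mathbb E\left||\Lambda|^2-\sigma^2\nu/4\right|\le C\sqrt j.$$

*The remainder.* Since $\mathbb E\Delta=0$, Lemma 1 gives $\mathbb E|\Delta|^2\le4\mu j$. The $g_{ab}$ for distinct unordered pairs are centered and orthogonal, so $\mathbb E|D|^2\le C\mu j$.

*The cross term.* Condition on the paths. The variable $\langle\Lambda,U\Delta\rangle$ has $L^2$ norm at most $C\|T\|_2|\Delta|$. The rest of $\langle\Lambda,D\rangle$ is

$$\sum_i\sum_{a\ne b}\langle T_i,N_{ab}\rangle\,f_i\,g_{ab},$$

whose squared coefficients sum to at most $\|T\|_2^2\|N\|^2$.

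Put $\beta(z)=\mathbb E[f(Z_1)g(Z_1,z)]$, a bounded function of mean zero. If $i\notin\{a,b\}$, the product $f_ig_{ab}$ has mean zero in each of its variables. The same holds for $f_ag_{ab}-\beta(Z_b)$ and for $f_bg_{ab}-\beta(Z_a)$. Such terms are orthogonal unless their index sets coincide, so together they have $L^2$ norm at most $C\|T\|_2\|N\|$.

What is left is

$$\sum_b\beta(Z_b)\sum_{a\ne b}\langle T_a,N_{ab}+N_{ba}\rangle.$$

Let $\Theta'$ be $\Theta$ with the layers exchanged. Since $|\sum_aN_a^TT_a|\le\|\Theta\|_2^{1/2}\|T\|_F$, the vector of coefficients of the $\beta(Z_b)$ has norm at most

$$\left(\|\Theta\|_2^{1/2}+\|\Theta'\|_2^{1/2}\right)\|T\|_F+2\|T\|_2\|N\|.$$

By (25), $\mathbb E\|T\|_2^2\le C\sqrt j$. Averaging over the paths, Cauchy–Schwarz and Lemma 6 give

$$\mathbb E|\langle\Lambda,D\rangle|\le C\left(\sqrt j+j^{3/4}\sqrt\mu\right)\le C\left(\sqrt j+\mu j\right).$$

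Adding the three estimates and multiplying by $4/\nu$ proves (24).

Finally, let $i$ attain the minimum in (6). If $i=1$ or $\mu_i>1/16$, the zero estimator has error at most $4\le C\varepsilon_t$. Otherwise use (24) with $j=i-1$. □

### 3.4 Examples

**Corollary 1. (Tori).** Fix $d$, and take the nearest-neighbor torus $\mathbb Z_m^d$ with $m\ge3$ and $n=m^d\ge20$. For $t\ge\max(t_0,m^2)$,

$$\mathcal E(t)\asymp\begin{cases}n^{-1/3},&d=1,\\ (\ln n/n)^{1/3},&d=2,\\ n^{-2/(d+4)},&d\ge3,\end{cases}$$

with constants depending only on $d$. The lower bounds hold for all $t\ge t_0$.

*Proof:* The characters diagonalize both $R_1$ and $R_2$. At the frequency $k\in(2\pi/m)\mathbb Z^d\cap(-\pi,\pi]^d$, the Laplacian has eigenvalue $\gamma(k)\asymp|k|^2$, and

$$\mu(k)=\frac1n\sum_l\frac{1+t\gamma(k)}{1+t\gamma(l)+t\gamma(k-l)}\asymp\frac1n\sum_l\frac{\rho^2}{\rho^2+|l|^2},\qquad\rho^2=\frac1t+|k|^2.$$

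The last expression increases with $\rho$. For $k\ne0$ it has order $\rho$ if $d=1$, order $\rho^2\ln(2+1/\rho)$ if $d=2$, and order $\rho^2$ if $d\ge3$.

For $j\ge2$, the $j$th smallest $|k|$ has order $(j/n)^{1/d}$. When $t\ge m^2$, the order of $\mu_j$ in the three cases is therefore $j/n$, $(j/n)\ln(2n/j)$ and $(j/n)^{2/d}$. For smaller $t$ it is at least as large. Minimize in (6), and apply Theorems 1 and 2. □

The ring thus shows that the exponent in Theorem 1 is sharp. A large spectral gap, which improves the convergence bounds for $U2$-gossip, is an obstruction here.

**Corollary 2. (Regular graphs).** On a connected, unweighted, undirected regular graph with $n\ge20$, one has $\mathcal E(t)\ge c\gamma_2$ for all $t\ge t_0$. Along a sequence of such graphs with $n\to\infty$,

$$\inf_{t\ge t_0}\mathcal E(t)\to0\quad\Longleftrightarrow\quad\gamma_j\to0\ \text{ for every fixed }j.$$

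*Proof:* Every node has total contact rate $2$, so the principal submatrix of $H_2$ on the pairs $(v,v)$ is $(1+4t)I$. Hence $R_2\succeq(1+4t)^{-1}I$. Since $\gamma_j\le4$,

$$\mu_j\ge\frac{1+t\gamma_j}{1+4t}\ge\frac{\gamma_j}4.$$

It follows that $\varepsilon_t\ge\min(\gamma_j/4,\,j^{-1/2})$ for every $j$. Theorem 1 gives the first claim and the necessity of the condition.

Conversely, fix $j\ge2$ and take $t=1/\gamma_j\to\infty$. On the span of the first $j$ eigenvectors of $L$ we have $R_1\succeq I/2$. Bounding $\|R_2\|_2$ by its largest row sum gives

$$\mu_j\le\frac2t\int_0^\infty e^{-s/t}\max_vW_{2s}(v,v)\,ds.$$

This tends to zero by (8). Apply Theorem 2, and then let $j\to\infty$. □

## 4. CONCLUSION

For continuous-time $U2$-gossip under condition (7), the best linear bootstrap estimates the sampling variance with worst-case error of order $\min_j(\mu_j+j^{-1/2})$. The inequality $\mu_j\ge j/(32n)$ prevents this from falling below order $n^{-1/3}$ on any network, and the ring attains that order. On regular expanders, no linear bootstrap run for a time $t\ge t_0$ has vanishing worst-case error.

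Three questions are left open. The lower bound does not cover runs too short for (7). It does not cover indefinite quadratic forms or other nonlinear functions of the estimates, which may be able to subtract the contaminating term. Finally, Algorithm 1 uses weights computed from the whole network and exact network sums. We do not know whether local information alone can achieve the same accuracy.
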